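\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\supp}{\mathrm{supp}}

\title{The Minimax Rate of the High-dimensional Accelerated Failure Time Model under Dependent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a sparse accelerated failure time (AFT) model can be estimated when censoring is informative. The log failure time and the log censoring time are both linear in $p$ continuous covariates, of which at most $K$ are relevant, and the two errors may depend on each other in an arbitrary, unknown way. We assume no copula, no error density, no exclusion restriction and no sufficient follow-up. Up to powers of $\log n$, the minimax $\ell_2$ error from $n$ subjects is
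\[
\sqrt{K\log p/n}+n^{-1/4}.
\]
The first term is the rate for uncensored data, so informative censoring does not change the rate once $K\log p\ge\sqrt n$. If the censoring probability has slope at least $\rho$ along its index, the second term becomes $\min\{n^{-1/4},n^{-1/2}/\rho\}$, which is again optimal. If the censoring time is known to be independent of the covariates, the second term disappears, however that time depends on the error. The upper bounds are attained in polynomial time, without an initial estimate and without knowledge of $\rho$ or of the covariate distribution.
\end{abstract}

\section{Introduction}

The accelerated failure time (AFT) model describes the effect of covariates on a lifetime by a linear regression on the logarithmic scale. For a subject with failure time $T$ and covariates $x\in\mathbb R^p$, it reads
\begin{equation}\label{aft}
\ln T=x^\top\beta^*+\epsilon ,
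\end{equation}
with the law of $\epsilon$ left unspecified. Under right censoring at time $C$, the data are $n$ independent copies of $(Y,\delta,x)$, where $Y=\min\{\ln T,\ln C\}$ and $\delta=1\{T\le C\}$. The classical estimators of $\beta^*$ are based on imputation (Buckley and James, 1979), on ranks (Ying, 1993), or on least squares with Kaplan--Meier weights (Stute, 1993).

Each of these has been combined with a penalty for variable selection; see Johnson et al.\ (2008), Cai et al.\ (2009) and Huang et al.\ (2006), respectively. Feng et al.\ (2020) apply the support detection and root finding algorithm of Huang et al.\ (2018) to Stute's criterion. Their aim is an optimal error bound for the computed iterates, under conditions as close as possible to identifiability.

All of these methods take the censoring to be uninformative. Feng et al.\ (2020) require the errors to be independent of the Kaplan--Meier weights. A weight vanishes exactly when $T>C$, an event that involves $\epsilon$, so this is restrictive even when $C$ and $T$ are independent. Moreover, subjects often withdraw, or die of other causes, for reasons connected with their unmeasured prognosis. Without covariates such dependence cannot be detected (Tsiatis, 1975). The usual remedies are a known copula (Zheng and Klein, 1995), a parametric copula (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024), or a covariate known to affect only one of the two times (Shih et al., 2026; Tedesco, 2026).

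Regression structure can also restore identification (Heckman and Honor\'e, 1989; Lee, 2006). The closest work is that of Lee and Lewbel (2013). They identify AFT competing risks models with a nonparametric joint error law under a rank condition, and propose sieve estimation for a fixed number of covariates. On the computational side, Cherapanamjeri et al.\ (2022) give a polynomial-time estimator for any number of risks when the errors are independent and normal, and raise the question of correlated errors. To our knowledge, neither the minimax rate nor an efficient high-dimensional estimator has been available for an unknown joint error law.

We obtain both, for the model consisting of \eqref{aft} and
\begin{equation}\label{cens}
\ln C=x^\top\gamma^*+\eta,\qquad (\epsilon,\eta)\ \text{independent of}\ x .
\end{equation}
The dependence between $\epsilon$ and $\eta$ is arbitrary, subject only to failures being observed with non-negligible probability. We show that its cost is an additive term $n^{-1/4}$ that does not grow with the dimension, and we determine how this term decreases when the censoring probability varies with the covariates. No rank condition is needed. As in Feng et al.\ (2020), the upper bounds concern the actual output of an algorithm.

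Section \ref{s2} derives the equations that replace the Kaplan--Meier weights, and Section \ref{s3} turns them into an algorithm. Section \ref{s4} states the upper and lower bounds. Section \ref{s5} treats unknown sparsity, and Section \ref{s6} concludes. The proofs are in the Appendix.

\section{AFT regression with dependent censoring}\label{s2}

We allow $\eta=+\infty$, which means no censoring. Write $\beta^*-\gamma^*=\kappa w$, where $\kappa\ge0$ and $w$ is a unit vector; if $\kappa=0$, let $w$ be the first coordinate vector $e_1$. Put $V=\eta-\epsilon$ and, for real $u$,
\[
q(u)=P(V<\kappa u),\qquad \Gamma(u)=E(\kappa u-V)_+,\qquad \Psi(u)=E[\epsilon 1\{V\ge\kappa u\}].
\]
For a subject with covariates $x$ we write $u=w^\top x$ and call $u$ the index.

\begin{lemma}\label{L1}
Suppose $E|\epsilon|+E(-\eta)_+<\infty$. Then $q$ and $\Gamma$ are nondecreasing, $\Gamma(u_2)-\Gamma(u_1)=\kappa\int_{u_1}^{u_2}q$, and
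\[
E(\delta\mid x)=1-q(u),\qquad E(Y\mid x)=E\epsilon+x^\top\beta^*-\Gamma(u),\qquad E(\delta\epsilon\mid x)=\Psi(u).
\]
\end{lemma}

Such links between the derivative of a censored mean and a selection probability are well known; see Lewbel and Linton (2002) and D'Haultf{\oe}uille and Maurel (2013).

Suppose for a moment that $w$ is known. Two uncensored subjects with the same index have the same selection bias, so differencing them removes it, as in Ahn and Powell (1993). This determines the part of $\beta^*$ orthogonal to $w$ and leaves the scalar $t=w^\top\beta^*$. Once the orthogonal part is subtracted, the mean of $Y$ has derivative $t-\kappa q(u)$ along the index. If $q$ varies by an amount $\rho$, this determines $t$ with an error of order $n^{-1/2}/\rho$. On the other hand, regression on the uncensored subjects has a bias of order about $\rho$. The two errors balance at $n^{-1/4}$. We measure the variation of $q$ by
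\[
\rho=\inf_{0<a\le1}\frac{q(a)-q(-a)}{a}\ \ge 0 .
\]

This reasoning faces two obstacles. First, $w$ is unknown, and it cannot be estimated when $\kappa$ is very small. We therefore look only for a direction along which matching balances $q$ and $\Gamma$. Second, the orthogonal part is estimated with error $r=\sqrt{K\log p/n}$. Simply substituting the estimate would turn $n^{-1/2}/\rho$ into $r/\rho$, and the overall bound into $\sqrt r$. We remove this first-order effect with balancing weights.

\section{The Matching Algorithm}\label{s3}

We write $\|\cdot\|$ for the Euclidean norm and $\supp(v)$ for the support of $v$. The operator $H_j$ keeps the $j$ entries of largest absolute value and sets the others to zero; it is the identity if $j\ge p$. Throughout, $p\ge3$ and
\[
r=\sqrt{\frac{K\log p}{n}},\quad L=\lceil\log n\rceil,\quad K_1=L^7K,\quad K_2=L^{10}K,\quad m=\lfloor n/L^{11}\rfloor .
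\]
Divide $[-1,1]$ into $J=2\lceil\sqrt n\rceil$ cells of length $\ell=2/J$. Divide the data into $L^{10}$ disjoint batches of $mL$ subjects, discarding any remainder.

A \emph{matched sample along a unit vector $b$} is formed from one unused batch. Let $z=b^\top x$. Independently $m$ times, choose a cell uniformly at random and take the next two unused subjects of the batch whose $z$ lies in that cell. If a cell runs out of subjects, the whole procedure stops and returns zero. The second member of a pair carries a prime, $\Delta$ denotes the difference within a pair (for example $\Delta Y=Y-Y'$), and $\Pm$ denotes the average over the $m$ pairs. Let
\[
d=\Delta x-b\,\Delta z
\]
be the part of $\Delta x$ orthogonal to $b$.

\bigskip
\noindent\textbf{Algorithm 1 (direction and orthogonal part).}
For each of the starting values $b^0=e_1$ and $b^0=-e_1$, and for $k=0,\dots,L^6$, do the following with $b=b^k$.
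\begin{enumerate}
\item Start from $h=0$. Repeat $L^3$ times, each time with a new matched sample along $b$,
\[
h\leftarrow H_{K_2}\Big(h+L^{-1}\big\{\Pm[\delta\delta' d(\Delta Y-d^\top h)]-bb^\top h\big\}\Big).
\]
Call the result $h^k$.
\item With a new matched sample along $b$, compute
\[
G^k=\Pm\big[d(d^\top h^k-\Delta Y-L^3\Delta\delta)\big],\qquad N_k=\|H_{3K_1}(G^k)\| .
\]
\item Let $\tau_k=\sqrt2L^{-2}(1-L^{-4})^k$. Let $b^{k+1}$ be $H_{K_1}(b+\tau_kG^k/N_k)$ divided by its norm, with $0/0=0$.
\end{enumerate}
Output the pair $(b,h)=(b^k,h^k)$ with the smallest $N_k$ over both runs.

\bigskip
Let $\chi$ be the $N(0,L^{-2})$ density, with derivatives $\dot\chi$ and $\ddot\chi$.

\bigskip
\noindent\textbf{Algorithm 2 (the remaining coefficient).}
Take a new matched sample along $b$ and put $U=Y-x^\top h$.
\begin{enumerate}
\item Give each pair a weight $\omega$, chosen from the covariates alone to minimize
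\[
\big\|\Pm[2\ddot\chi(z)x-\omega\Delta x]\big\|_\infty\quad\text{subject to }|\omega|\le L^5\chi(z)\text{ for every pair.}
\]
\item Compute
\begin{align*}
\hat Q_0&=2\Pm[\chi(z)(1-\delta)], & \hat A_0&=-2\Pm[\dot\chi(z)U],\\
\hat Q_1&=-2\Pm[\dot\chi(z)(1-\delta)], & \hat A_1&=\Pm[2\ddot\chi(z)U-\omega\Delta U].
\end{align*}
\item If $|\hat Q_1|\ge r+n^{-1/4}$, set $\hat t=\hat A_0-\hat Q_0\hat A_1/\hat Q_1$. Otherwise let $\hat t$ be the slope in the least squares regression of $U$ on $(1,z)$ with weights $\chi(z)\delta$, using the first member of each pair.
\end{enumerate}
Output $\hat\beta=h+\hat t\,b$. If it is known that $\gamma^*=0$, output instead
\[
\hat\beta^{\,0}=h+\frac{\hat A_0}{1-\hat Q_0}\,b .
\]

The two algorithms use $2(L^6+1)(L^3+1)+1$ batches, which is at most $L^{10}$ for large $n$. They require $O(np)$ arithmetic operations and one linear program with $m+1$ variables. It is enough to solve that program to within $1/n$.

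Several ingredients come from earlier work. Step 1 of Algorithm 1 is iterative hard thresholding (Blumensath and Davies, 2009) with a relaxed sparsity level (Jain et al., 2014). Exploiting an unknown monotone link in a perceptron update is the idea of Kalai and Sastry (2009). Dai et al.\ (2021) combine that idea with orthogonal, thresholded steps and obtain an $n^{-1/3}$ rate for Lipschitz links. Normalized steps of geometrically decreasing length are classical (Goffin, 1977). The weights $\omega$ follow Javanmard and Montanari (2014) and Athey et al.\ (2018).

\section{Theoretical Properties}\label{s4}

We assume \eqref{aft}, \eqref{cens} and the following conditions, in which $M\ge1$ is a constant that the algorithms do not need to know.
\begin{enumerate}[(C1)]
\item $Ee^{|\epsilon|/M}\le2$ and $Ee^{(-\eta)_+/M}\le2$.
\item $P(\epsilon\le\eta)\ge1/M$.
\item For every unit vector $a$, $Ee^{|a^\top x|/M}\le2$ and $a^\top x$ has a density bounded by $M$. For all orthonormal $a_1,a_2,a_3$, the law of $(a_1^\top x,a_2^\top x,a_3^\top x)$ is at least $1/M$ times Lebesgue measure on $[-1,1]^3$.
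\item $|\supp(\beta^*)\cup\supp(\gamma^*)|\le K$, $\|\beta^*\|\le M$ and $\|\gamma^*\|\le M$.
\end{enumerate}

\begin{remark}
Condition (C1) concerns only the marginal tails. The errors may have atoms, one may be a function of the other, and $C$ may be bounded while $T$ is not. Condition (C2) says that a subject with $x=0$ is seen to fail with probability at least $1/M$. Condition (C3) holds for centered normal vectors whose covariance eigenvalues are bounded above and below. It holds for all isotropic log-concave vectors after multiplication by an absolute constant (Lov\'asz and Vempala, 2007), and it is preserved under mixtures. Some continuity is needed, since discrete covariates in general give only bounds on $\beta^*$ (Honor\'e and Lleras-Muney, 2006). Condition (C4) allows the two supports to coincide, and it allows $\beta^*=\gamma^*$.
\end{remark}

Let $P_b$ be the law of an ideal matched pair: a cell $I$ is chosen uniformly, and two subjects are drawn independently from the conditional law given $z\in I$. Let $\phi\in[0,\pi]$ be the angle between $b$ and $w$, and define
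\[
t=b^\top\beta^*,\qquad \beta_\perp=\beta^*-tb,\qquad D_F=E_b|F(u)-F(z\cos\phi)|\quad\text{for }F\in\{q,\Gamma\}.
\]
The first result says that Algorithm 1 finds a balancing direction, whether or not $w$ can be estimated.

\begin{theorem}\label{T1}
Suppose (C1)--(C4) hold, $n\ge n_0(M)$ and $L^{17}r\le1$. With probability at least $1-n^{-2}$, the output of Algorithm 1 satisfies
\[
D_q+D_\Gamma+\|h-\beta_\perp\|\le L^{20}r .
\]
\end{theorem}

The main results are stated in terms of
\[
\mathcal R(\rho)=\sqrt{\frac{K\log p}{n}}+\min\Big\{n^{-1/4},\ \frac{1}{\rho\sqrt n}\Big\},
\]
where $1/0=\infty$.

\begin{theorem}\label{T2}
There is an absolute constant $a_0$ with the following property. Suppose (C1)--(C4) hold, $n\ge n_0(M)$ and $L^{a_0}r\le1$. Then, with probability at least $1-n^{-2}$,
\[
\|\hat\beta-\beta^*\|\le L^{a_0}\mathcal R(\rho)\le L^{a_0}\Big(\sqrt{\frac{K\log p}{n}}+n^{-1/4}\Big).
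\]
If $\gamma^*=0$, then with the same probability $\|\hat\beta^{\,0}-\beta^*\|\le L^{a_0}\sqrt{K\log p/n}$.
\end{theorem}

\begin{theorem}\label{T3}
Let $M\ge100$, $2\le K\le\sqrt p$, $r\le1$ and $0\le\rho_0\le1/2$. There are absolute constants $c,c'>0$ for which the following hold, with $x\sim N(0,I_p)$.
\begin{enumerate}[(i)]
\item For every estimator $\widetilde\beta$ there is a model satisfying (C1)--(C4) and $\rho\ge\rho_0$ under which
\[
P\{\|\widetilde\beta-\beta^*\|\ge c\,\mathcal R(\rho_0)\}\ge1/4 .
\]
\item There are two models satisfying (C1)--(C4), one with $\beta^*=0$ and one with $\beta^*=c'n^{-1/4}e_1$, such that every test between them errs with probability at least $1/4$ under one of the two.
\end{enumerate}
\end{theorem}

Thus $\mathcal R(\rho_0)$ is the minimax rate over the models with $\rho\ge\rho_0$, up to a power of $\log n$, and one polynomial-time estimator attains it for all $\rho_0$. The bound for $\gamma^*=0$ is optimal in the same sense, because that class contains uncensored linear regression (Raskutti et al., 2011).

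Slow rates are known to occur in parametric selection models with singular information (Rotnitzky et al., 2000). Theorem \ref{T2} shows that in the present model no joint error law, however irregular, can force a term larger than $n^{-1/4}$, apart from logarithms. It also shows that this term does not interact with the dimension.

The theorems also address support recovery. Put $\lambda_K=L^{a_0}\mathcal R(0)$. If every nonzero entry of $\beta^*$ exceeds $2\lambda_K$ in absolute value, then
\[
\{j:|\hat\beta_j|>\lambda_K\}=\supp(\beta^*)
\]
on the event of Theorem \ref{T2}. By Theorem \ref{T3}(ii), entries of order $n^{-1/4}$ are necessary. When $K\log p\le\sqrt n$, the smallest uniformly detectable signal is therefore $n^{-1/4}$, up to a power of $\log n$, in place of the usual $\sqrt{\log p/n}$.

\section{Adaptation to the sparsity level}\label{s5}

When $K$ is unknown, the rule of Lepski (1990) can be used. Let $\bar K\le n$ be the largest integer with $L^{a_0}\sqrt{\bar K\log p/n}\le1$. For $j\le\bar K$, let $\hat\beta(j)$ be the output computed with $K=j$. Choose
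\[
\hat K=\min\{j:\ \|\hat\beta(j)-\hat\beta(j')\|\le2\lambda_{j'}\ \text{ for all }j\le j'\le\bar K\}.
\]
Suppose the conditions of Theorem \ref{T2} hold. With probability at least $1-1/n$, we have $\|\hat\beta(j)-\beta^*\|\le\lambda_j$ for all $K\le j\le\bar K$. On this event $\hat K\le K$, and the triangle inequality gives $\|\hat\beta(\hat K)-\beta^*\|\le3\lambda_K$.

\section{Conclusion}\label{s6}

Independence between the failure and censoring errors is not needed to estimate a sparse AFT model, provided that the censoring time follows an AFT model of its own. Up to logarithms, dropping it adds $n^{-1/4}$ to the minimax error and creates no computational barrier. It adds nothing when $\rho$ is bounded away from zero or when $C$ is known to be independent of $x$.

The exponent $a_0$ produced by the proof is large. The tuning constants and the sample splitting were chosen to keep the analysis short, and we make no claim about performance at practical sample sizes. The exact logarithmic factors remain open. So do designs with discrete covariates, and models with three or more dependent risks, where selection is governed by several indices.

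\appendix
\numberwithin{equation}{section}
\section*{Appendix}

In Appendices A--C, $n$ is large in terms of $M$, and $c,c',c_1,\dots$ are positive constants depending only on $M$. We write $A\lesssim B$ if $A\le cB$, and $A\preceq B$ if $A\le L^aB$ for an absolute constant $a$. Let $\|A\|_{\psi_1}=\inf\{\sigma:Ee^{|A|/\sigma}\le2\}$. Note that $\kappa\le2M$ and $n^{-1/2}\lesssim\ell\le n^{-1/2}\le r$.

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). For $0<v\le m$, the average of $m$ independent centered variables with $\psi_1$-norms at most $\sigma$ is $\lesssim\sigma\sqrt{v/m}$ in absolute value, with probability at least $1-2e^{-v}$.

\section{Proof of Lemma \ref{L1} and auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{L1}]
Since $\ln C-\ln T=V-\kappa u$, we have
\begin{equation}\label{Yrep}
\delta=1\{V\ge\kappa u\},\qquad Y=x^\top\beta^*+\epsilon-(\kappa u-V)_+ .
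\end{equation}
Take expectations given $x$. The formula for the increments of $\Gamma$ follows by taking expectations in $(\kappa u_2-V)_+-(\kappa u_1-V)_+=\kappa\int_{u_1}^{u_2}1\{V<\kappa v\}\,dv$.
\end{proof}

From now on the hypotheses of Theorem \ref{T1} are in force. By (C3), each cell has probability between $4\ell/M$ and $M\ell$. Hence the law of $x$ under $P_b$ has a bounded density with respect to its original law. Under $P_b$ the errors of the two subjects keep their law, and are independent of each other and of the covariates. This gives the following facts.
\begin{enumerate}[(P1)]
\item For each unit vector $a$, the variable $a^\top x$ has $\psi_1$-norm $\lesssim1$ and density $\lesssim1$ under $P_b$. By \eqref{Yrep}, also $\|Y\|_{\psi_1}\lesssim1$.
\item If $b,a_1,a_2$ are orthonormal, then given the cell $I$, the law of $(z,a_1^\top x,a_2^\top x)$ is at least $4/M^2$ times the uniform law on $I\times[-1,1]^2$.
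\item $|2E_bf(z)-\int_{-1}^1f|$ is at most $\ell$ times the total variation of $f$ on $[-1,1]$.
\end{enumerate}

Truncating $A$ at a large multiple of $L$ and applying the Cauchy--Schwarz inequality to the rest shows that
\begin{equation}\label{trunc}
E|AB|\lesssim L\,E|B|+n^{-5}\qquad\text{if }\|A\|_{\psi_1}\lesssim1\text{ and }EB^2\le n^2 .
\end{equation}
In particular,
\begin{equation}\label{Psi}
|\Psi(u_1)|\lesssim1,\qquad |\Psi(u_1)-\Psi(u_2)|\lesssim L|q(u_1)-q(u_2)|+n^{-5}.
\end{equation}

\begin{lemma}\label{L2}
Fix a unit vector $b$.
\begin{enumerate}[(i)]
\item A matched sample along $b$ can be coupled with $m$ independent pairs from $P_b$ so that the two agree with probability at least $1-n^{-3}$.
\item Let $A,B_1,\dots,B_N$, with $N\le p$, be functions of a pair such that $\|A\|_{\psi_1}\le\sigma$ and $\|B_j\|_{\psi_1}\le\sigma'$ under $P_b$. For independent pairs, with probability at least $1-n^{-3}$,
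\[
\max_j|(\Pm-E_b)AB_j|\lesssim\sigma\sigma'L^8\sqrt{\log(2N)/n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Prolong the batch to an infinite i.i.d.\ sequence. The matching rule then gives exactly $m$ independent pairs from $P_b$. For $L\ge M$, the expected number of original subjects in each cell is at least $8m/J$. By Chernoff's bound, outside an event of probability $2Je^{-m/(3J)}\le n^{-3}$, every cell contains at least $4m/J$ original subjects and is chosen at most $2m/J$ times. In that case the prolongation is not used.

(ii) Truncate $A$ at $L^2\sigma$. This changes a sample value with probability at most $2me^{-L^2}$, and it changes each mean by at most $\sigma\sigma'n^{-5}$. The truncated products have $\psi_1$-norm at most $L^2\sigma\sigma'$. Apply Bernstein's inequality with $v=\log(2N)+4\log n$ and take a union bound. Here $v\lesssim L\log(2N)$, and $v\le m$ because $L^{17}r\le1$.
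\end{proof}

Each batch is independent of the vectors $b$ and $h$ with which it is used. We may therefore treat every matched sample as i.i.d.\ from $P_b$, given the past. The proofs below discard $O(L^{10})$ events, each of probability at most $n^{-3}$. Their total probability is below $n^{-2}$.

For a $K_1$-sparse unit vector $b$, write $w=b\cos\phi+w_\perp\sin\phi$, where $w_\perp$ is a unit vector orthogonal to $b$. If $\sin\phi=0$, take any such vector in the span of the first two coordinates. In all cases $w_\perp$ and $\beta_\perp$ are $2K_1$-sparse. With $y=w_\perp^\top x$,
\[
u=z\cos\phi+y\sin\phi .
\]

\begin{lemma}\label{L3}
For $F\in\{q,\Gamma\}$,
\begin{enumerate}[(i)]
\item $E_b|\Delta F(u)|\lesssim D_F+\ell$;
\item $E_b[\Delta y\,\Delta F(u)]\ge cD_F-c'L\ell$;
\item $D_F\lesssim L\sin\phi+\ell$;
\item $\kappa\sin\phi\int_{-1}^1q(z\cos\phi)\,dz\lesssim D_\Gamma$.
\end{enumerate}
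\end{lemma}

\begin{proof}
The function $\Gamma$ is $2M$-Lipschitz, $q$ is monotone with values in $[0,1]$, and $u$ has a bounded density. Hence
\begin{equation}\label{shift}
E_b[F(u+a)-F(u-a)]\lesssim a\qquad(a\ge0).
\end{equation}
The function $z\mapsto F(z\cos\phi)$ has total variation $\lesssim1$ on $[-1,1]$, so its oscillation over a uniformly chosen cell has mean $\lesssim\ell$. The triangle inequality now gives (i).

For (ii), let $\bar z$ be the midpoint of the cell. Put $\bar u=\bar z\cos\phi+y\sin\phi$, and define $\bar u'$ in the same way. By \eqref{shift}, $E_b|F(u)-F(\bar u)|\lesssim\ell$. By \eqref{trunc},
\[
E_b[\Delta y\,\Delta F(u)]\ge E_b[\Delta y\,\Delta F(\bar u)]-c'L\ell .
\]
The product $\Delta y\,\Delta F(\bar u)$ is nonnegative because $F$ is nondecreasing. If $yy'\le0$ and $|y'|\ge1/2$, then $\bar z\cos\phi$ lies between $\bar u$ and $\bar u'$, and the product is at least $\frac12|F(\bar u)-F(\bar z\cos\phi)|$. Given the cell and the first subject, this event has probability at least $c$ by (P2). Finally, $E_b|F(\bar u)-F(\bar z\cos\phi)|\ge D_F-c'\ell$. This proves (ii).

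For (iii), note that $|u-z\cos\phi|=|y|\sin\phi$. For $\Gamma$, use the Lipschitz property. For $q$, use \eqref{shift} on the event $|y|\le cL$, whose complement has probability at most $\ell$ when $c$ is large.

For (iv), Lemma \ref{L1} gives $\Gamma(u)-\Gamma(z\cos\phi)\ge\kappa y\sin\phi\,q(z\cos\phi)$ when $y\ge0$. Integrate over $0\le y\le1$ and $|z|\le1$ using (P2).
\end{proof}

The last lemma is a standard property of relaxed thresholding.

\begin{lemma}\label{L4}
Let $a$ be $k$-sparse and let $j>k$. If $S$ contains $\supp(a)$ and the set $S_0$ of indices kept by $H_j(v)$, then
\[
\|H_j(v)-a\|\le\Big(1+\sqrt{k/(j-k)}\Big)\|(v-a)_S\| .
\]
\end{lemma}

\begin{proof}
We may assume $j<p$. The left side is at most $\|(v-a)_S\|+\|v_{\supp(a)\setminus S_0}\|$. The last vector has at most $k$ entries. None of them exceeds in absolute value any of the at least $j-k$ entries of $v$ on $S_0\setminus\supp(a)$, and on that set $v=v-a$.
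\end{proof}

\section{Proof of Theorem \ref{T1}}

Put $\varepsilon=L^{17}r\le1$. As long as $\|h\|\le L$, each average in Algorithm 1 has the form $\Pm[Ad]$ with $\|A\|_{\psi_1}\lesssim L^3$. By Lemma \ref{L2}, it differs from its mean by $\lesssim L^{11}\sqrt{\log p/n}$ in every coordinate. So the sampling error has norm at most $\varepsilon$ on every set of at most $3K_2$ coordinates. We work on the event where this holds at every step.

\medskip\noindent\emph{Step 1: the inner iteration.}
Fix $b=b^k$. If $\delta\delta'=1$, then $\Delta Y=d^\top\beta_\perp+t\Delta z+\Delta\epsilon$. Hence
\[
E_b[\delta\delta'd(\Delta Y-d^\top h)]-bb^\top h=(\Sigma+bb^\top)(\beta_\perp-h)+B,
\]
where $\Sigma=E_b[\delta\delta'dd^\top]$ and $B=E_b[\delta\delta'd(t\Delta z+\Delta\epsilon)]$. By Lemma \ref{L1},
\[
E(\delta\delta'\Delta\epsilon\mid x,x')=\Psi(u)\{1-q(u')\}-\Psi(u')\{1-q(u)\}.
\]
By \eqref{Psi}, this is $\lesssim L|\Delta q(u)|+n^{-5}$ in absolute value. Apply \eqref{trunc} to $a^\top d$ for unit vectors $a$, and use Lemma \ref{L3}(i). Together with the trivial bound from second moments, this gives
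\[
\|B\|\lesssim\min\{1,\ L^2(D_q+\ell)\}.
\]

We next show that the eigenvalues of $\Sigma+bb^\top$ lie in an interval $[c,c']$. The upper bound follows from (P1), and $\Sigma b=0$. Let $a$ be a unit vector orthogonal to $b$. Choose $a_2$ so that $b,w_\perp,a_2$ are orthonormal and $a$ lies in the span of $w_\perp$ and $a_2$. On at least half of the cells, $z\cos\phi\le0$. On such a cell, if $y,y'\le0$, then $u,u'\le0$, and so $E(\delta\delta'\mid x,x')\ge M^{-2}$ by (C2). The uniform law on $[-1,0]\times[-1,1]$ has a nonsingular covariance matrix. Therefore (P2) gives $a^\top\Sigma a\ge c$.

By Lemma \ref{L4}, one update $h\mapsto h^+$ satisfies
\begin{align*}
\|h^+-\beta_\perp\|&\le(1+2L^{-3/2})\big\{(1-c/L)\|h-\beta_\perp\|+(\|B\|+\varepsilon)/L\big\}\\
&\le\{1-c/(2L)\}\|h-\beta_\perp\|+2(\|B\|+\varepsilon)/L .
\end{align*}
By induction all inner iterates have norm $\lesssim1$, which justifies the restriction $\|h\|\le L$. After $L^3$ updates,
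\begin{equation}\label{inner}
\|h^k-\beta_\perp\|\lesssim L^2D_q+\varepsilon\le D/L+\varepsilon,\qquad\text{where }D=D_\Gamma+L^3D_q .
\end{equation}

\medskip\noindent\emph{Step 2: the update direction.}
By Lemma \ref{L1}, the mean of $G^k$ given the past is
\[
E_b[d\,\Delta\Gamma(u)]+L^3E_b[d\,\Delta q(u)]+E_b\big[d\{d^\top(h^k-\beta_\perp)-t\Delta z\}\big].
\]
By \eqref{inner}, the last term has norm $\lesssim D/L+\varepsilon$. By \eqref{trunc} and Lemma \ref{L3}(i), the sum of the first two terms has norm $\lesssim LD+L^4\ell$. Since $w_\perp^\top d=\Delta y$, Lemma \ref{L3}(ii) shows that the inner product of that sum with $w_\perp$ is at least $cD-c'L^4\ell$. Adding the sampling error and using $L^4\ell\le\varepsilon$, we obtain
\begin{equation}\label{G}
w_\perp^\top G^k\ge c_1D-c_2\varepsilon,\qquad N_k\le c_2(LD+\varepsilon).
\end{equation}
It follows that
\begin{equation}\label{angle}
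w_\perp^\top G^k\ge c_3N_k/L\qquad\text{whenever }N_k\ge L^2\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 3: some $N_k$ is small.}
One of the two runs starts with $\|b^0-w\|\le\sqrt2$. Suppose that $N_k\ge L^2\varepsilon$ for every $k$ in this run. We show by induction that
\[
\|b^k-w\|\le\alpha_k:=\sqrt2(1-L^{-4})^k .
\]
Let $b=b^k$, $\alpha=\|b-w\|\le\alpha_k$ and $v=b+\tau_kG^k/N_k$, where $\tau_k=\alpha_kL^{-2}$. Since $\phi\le\pi/2$, we have $\sin\phi\ge\alpha/\sqrt2$. Since $b^\top G^k=0$, we have $(w-b)^\top G^k=\sin\phi\;w_\perp^\top G^k$. Let $S$ consist of $\supp(w)$, $\supp(b)$ and the indices kept by $H_{K_1}(v)$, so that $|S|\le3K_1$. By \eqref{angle},
\[
\|(v-w)_S\|^2\le\alpha^2-\sqrt2c_3\tau_k\alpha/L+\tau_k^2\le(1-c_3L^{-3})\alpha_k^2 .
\]
The last inequality holds at $\alpha=0$ and at $\alpha=\alpha_k$, and hence between them by convexity. Lemma \ref{L4} gives
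\[
\|H_{K_1}(v)-w\|\le(1+2L^{-7/2})(1-c_3L^{-3})^{1/2}\alpha_k\le\alpha_{k+1}.
\]
Also $\|H_{K_1}(v)\|\ge\|v_{\supp(b)}\|\ge b^\top v=1$. Normalizing $H_{K_1}(v)$ is thus the projection onto the unit ball, which cannot increase the distance to $w$. This completes the induction.

At $k=L^6$ we get $\sin\phi\le\sqrt2e^{-L^2}$. Then Lemma \ref{L3}(iii) gives $D\lesssim L^3\ell$, and \eqref{G} gives $N_k\lesssim\varepsilon$. This contradicts $N_k\ge L^2\varepsilon$.

The selected iterate therefore has $N_k<L^2\varepsilon$. Inequalities \eqref{inner} and \eqref{G} hold in both runs, and $w_\perp^\top G^k\le N_k$ because $w_\perp$ is a $2K_1$-sparse unit vector. Hence $D\lesssim L^2\varepsilon=L^{19}r$ at the selected iterate, and \eqref{inner} finishes the proof. \qed

\section{Proof of Theorem \ref{T2}}

Condition on an output $(b,h)$ that satisfies the bound of Theorem \ref{T1}. Since $\hat\beta-\beta^*=(h-\beta_\perp)+(\hat t-t)b$, it remains to bound $\hat t-t$. Put
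\[
s=\kappa\cos\phi,\quad q_0=q(0),\quad \bar q(z)=q(z\cos\phi),\quad f(z)=E\epsilon+tz-\Gamma(z\cos\phi).
\]
The function $\bar q$ is monotone; let $\nu=|d\bar q|$ be its variation measure. Integrals without limits are over $\mathbb R$. Define
\[
Q_0=\int\chi\bar q,\qquad Q_1=\int\chi\,d\bar q,\qquad W=|Q_1|+r=\int\chi\,d\nu+r .
\]
The function $f$ is Lipschitz with derivative $t-s\bar q$, so integration by parts gives
\begin{equation}\label{parts}
-\int\dot\chi\bar q=Q_1,\qquad -\int\dot\chi f=t-sQ_0,\qquad \int\ddot\chi f=-sQ_1 .
\end{equation}

On $[-1,1]$ we have $\chi\le L$, $|\dot\chi|\le L^2\chi$ and $|\ddot\chi|\le L^4\chi$. The product of one of these kernels with $\bar q$, $|\bar q-q_0|$, $f$ or $z$ has total variation $\preceq1$ on $[-1,1]$, and its integral outside $[-1,1]$ is at most $n^{-5}$ in absolute value. For such products, (P3) lets us replace $2E_b$ by $\int$ at a cost $\preceq n^{-1/2}$. Lemma \ref{L2} with $N=1$ lets us replace $\Pm$ by $E_b$ at the same cost, in each scalar average below that does not involve $\omega$. We use both replacements freely.

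\medskip\noindent\emph{Step 1: first-order bounds.}
By Lemma \ref{L1},
\begin{equation}\label{EU}
E(U\mid x)=f(z)+x^\top(\beta_\perp-h)-\{\Gamma(u)-\Gamma(z\cos\phi)\}.
\end{equation}
Theorem \ref{T1} and \eqref{parts} therefore give
\begin{equation}\label{first}
|\hat Q_0-Q_0|+|\hat Q_1-Q_1|+|\hat A_0+s\hat Q_0-t|\preceq r .
\end{equation}
If $\gamma^*=0$, then $s=t$. By (C2), $1-\bar q\ge1/M$ on a half-line ending at zero, so $1-Q_0\ge1/(2M)$. For large $a_0$ we thus have $1-\hat Q_0\ge1/(4M)$, and \eqref{first} proves the assertion about $\hat\beta^{\,0}$.

For general $\gamma^*$, note that $q_0\le\int_{-1}^1\bar q$ and $Q_0\le L\int_{-1}^1\bar q+n^{-5}$. Lemma \ref{L3}(iv) and \eqref{first} yield
\begin{equation}\label{small}
\kappa\sin\phi\,(q_0+\hat Q_0)\preceq r .
\end{equation}

\medskip\noindent\emph{Step 2: the variation of $q$ near the origin.}
We have $\int_{|z|\ge|v|}\chi\le e^{-L^2v^2/2}\le\chi(v)$. Fubini's theorem then gives $\int\chi|\bar q-q_0|\le\int\chi\,d\nu$. Since $D_q\preceq r$,
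\begin{equation}\label{var}
E_b\big[\chi(z)\{|\bar q(z)-q_0|+|q(u)-\bar q(z)|\}\big]\preceq W .
\end{equation}

On the disc $z^2+y^2\le L^{-2}$ we have $\chi(z)\gtrsim L$. The parts of the disc where $u\ge1/(2L)$ and where $u\le-1/(2L)$ both have area $\gtrsim L^{-2}$. By (P2),
\[
E_b[\chi(z)|q(u)-q_0|]\gtrsim L^{-1}\Big\{q\Big(\frac1{2L}\Big)-q\Big(-\frac1{2L}\Big)\Big\}\gtrsim\rho L^{-2}.
\]
With \eqref{var}, this gives
\begin{equation}\label{rho}
\rho\preceq W .
\end{equation}

We also need the sharper bound
\begin{equation}\label{sharp}
E_b[\chi(z)|q(u)-\bar q(z)|]\preceq W\sin\phi+n^{-1/2}.
\end{equation}
If $\sin\phi\ge L^{-4}$, this follows from \eqref{var}. Otherwise put $a=2L^2\sin\phi\le2L^{-2}$. We have $q(u)=\bar q(z+y\tan\phi)$. Outside an event of probability at most $n^{-5}$ we have $|y|\le L^2$, and then $|q(u)-\bar q(z)|\le\nu([z-a,z+a])$. For $|z|\le1$ and $|v-z|\le a$ we have $\chi(z)\le e^3\chi(v)$. Since $z$ has a bounded density, Fubini's theorem gives
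\[
E_b\big[\chi(z)\,\nu([z-a,z+a])\big]\lesssim a\int\chi\,d\nu .
\]
This proves \eqref{sharp}, and consequently
\begin{equation}\label{Q1}
|\hat Q_1-Q_1|\preceq W\sin\phi+n^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the weights.}
We claim that
\begin{equation}\label{bal}
\big\|\Pm[2\ddot\chi(z)x-\omega\Delta x]\big\|_\infty\preceq\sqrt{\log p/n}.
\end{equation}
It is enough to exhibit feasible weights with this property. Let $\Omega=E_b[\chi(z)dd^\top]$ and $v=2E_b[\ddot\chi(z)x]$. Then $\Omega b=0$, and by (P2) the eigenvalues of $\Omega$ on the orthogonal complement of $b$ are at least $c$. Since $|\ddot\chi|\lesssim L^3$, we have $\|v\|\lesssim L^3$. Since $\int z\ddot\chi=0$, we have $|b^\top v|\preceq n^{-1/2}$.

Let $a$ be the vector orthogonal to $b$ that solves $\Omega a=v-bb^\top v$. Then $\|a\|\lesssim L^3$. By (P1), the weights $\omega^\circ=\chi(z)a^\top d$ are feasible with probability at least $1-n^{-3}$. Moreover,
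\[
E_b[2\ddot\chi(z)x-\omega^\circ\Delta x]=\{b^\top v-E_b(\omega^\circ\Delta z)\}\,b ,
\]
which has norm $\preceq n^{-1/2}$. Lemma \ref{L2}(ii) with $N=p$ now gives \eqref{bal}.

\medskip\noindent\emph{Step 4: the second derivative.}
By Lemma \ref{L1}, we can rewrite \eqref{EU} as
\[
U=f(z)+x^\top g-R+\xi ,
\]
where $\xi=U-E(U\mid x)$ and
\[
g=\beta_\perp-h-\kappa q_0\sin\phi\;w_\perp,\qquad R=\kappa\int_{z\cos\phi}^u(q-q_0).
\]
We bound the contribution of each of the four terms to $\hat A_1$.

The term $f(z)$ contributes $-sQ_1$, up to an error $\preceq n^{-1/2}$. This follows from \eqref{parts} and $|\omega\Delta f(z)|\preceq\ell$.

The vector $g$ is $3K_2$-sparse, and $\|g\|\preceq r$ by Theorem \ref{T1} and \eqref{small}. So $\|g\|_1\preceq\sqrt K\,r$. By \eqref{bal}, the contribution of $x^\top g$ is $\preceq r^2$ in absolute value.

By the monotonicity of $q$,
\[
|R|\le\kappa\sin\phi\,|y|\,\{|\bar q(z)-q_0|+|q(u)-\bar q(z)|\}.
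\]
We have $|\ddot\chi(z)|+|\omega|\preceq\chi(z)\le2\chi(z')$. By \eqref{trunc} and \eqref{var}, the contribution of $R$ is therefore, in absolute value,
\[
\preceq\Pm[\chi(z)|R|+\chi(z')|R'|]\preceq\kappa W\sin\phi+n^{-1/2}.
\]

Given all covariates in the matched sample, the weights are fixed, and the $2m$ variables $\xi,\xi'$ are independent and centered. By \eqref{Yrep}, the conditional $\psi_1$-norm of $\xi$ is $\lesssim1+|u|$. With probability at least $1-n^{-3}$, all values of $|u|$ and $|u'|$ are at most $L^2$. Bernstein's inequality then bounds the contribution of $\xi$ by $\preceq n^{-1/2}$.

Adding these bounds, and using \eqref{Q1} and $|s|\le\kappa$, we obtain
\begin{equation}\label{second}
|\hat A_1+s\hat Q_1|\preceq n^{-1/2}+r^2+\kappa W\sin\phi .
\end{equation}

\medskip\noindent\emph{Step 5: the regression on uncensored subjects.}
Let $\widetilde t$ be the weighted least squares slope in step 3 of Algorithm 2, and let $\zeta=(1,z)^\top$. Restrict to the region $z\cos\phi\le0$, $y\le0$, where $E(\delta\mid x)\ge1/M$. By (P2), the smallest eigenvalue of $E_b[\chi(z)\delta\zeta\zeta^\top]$ is $\gtrsim L^{-2}$. The same then holds for $\Pm[\chi(z)\delta\zeta\zeta^\top]$.

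Put $\mu_0=\Psi(0)/(1-q_0)$, so that $|\mu_0|\lesssim1$. We have
\begin{gather*}
\delta(U-\mu_0-tz)=\delta x^\top(\beta_\perp-h)+\delta(\epsilon-\mu_0),\\
E\{\delta(\epsilon-\mu_0)\mid x\}=\Psi(u)-\Psi(0)+\mu_0\{q(u)-q_0\}.
\end{gather*}
By Theorem \ref{T1}, \eqref{Psi} and \eqref{var}, $\|\Pm[\chi(z)\delta\zeta(U-\mu_0-tz)]\|\preceq W$. The normal equations give
\begin{equation}\label{cc}
|\widetilde t-t|\preceq W .
\end{equation}

\medskip\noindent\emph{Step 6: combining the two cases.}
Let $\lambda=r+n^{-1/4}$ and $\hat W=\max\{|\hat Q_1|,\lambda\}$. By \eqref{first}, $W\preceq\hat W$.

If $|\hat Q_1|\ge\lambda$, then
\[
\hat t-t=(\hat A_0+s\hat Q_0-t)-\hat Q_0\,\frac{\hat A_1+s\hat Q_1}{\hat Q_1}.
\]
We have $0\le\hat Q_0\le2L$ and $\hat W\ge r$. So \eqref{first}, \eqref{second} and \eqref{small} give
\[
|\hat t-t|\preceq r+\frac{n^{-1/2}+r^2}{\hat W}+\hat Q_0\kappa\sin\phi\preceq r+\frac{n^{-1/2}}{\hat W}.
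\]

If $|\hat Q_1|<\lambda$, then $\hat W=\lambda$, and \eqref{cc} gives $|\hat t-t|\preceq\lambda$. Since $\lambda^2\le2r^2+2n^{-1/2}$, we have $\lambda\le2r+2n^{-1/2}/\lambda$. So the same bound holds.

Finally, $\hat W\ge n^{-1/4}$, and $\rho\preceq\hat W$ by \eqref{rho}. Hence $|\hat t-t|\preceq\mathcal R(\rho)$. \qed

\section{Proof of Theorem \ref{T3}}

\noindent\emph{Step 1: two models that agree to first order.}
Let $a=\max\{2\rho_0,n^{-1/4}\}\le1$. Let $\sigma_0=1/2$ and $\sigma_1=1/2+\vartheta$, where $0<\vartheta\le1/2$ is chosen below. Let $\zeta,\xi,X$ be independent of each other and of $x$. Here $\zeta$ has density $\frac12e^{-|s|}$, $\xi$ has density $f(y)=\frac14e^{-|y|/2}$, and $X$ is standard exponential. Put $Z=ax_1+\zeta$. For $j=0,1$, model $j$ is
\[
\ln T=\xi-\sigma_{1-j}X+\sigma_jZ-\frac{ax_1}2,\qquad
\ln C=\xi-\sigma_{1-j}X-\sigma_jZ-\frac{ax_1}2 .
\]
Thus $\beta^*=0$ in model 0 and $\beta^*=a\vartheta e_1$ in model 1. Conditions (C1)--(C4) hold with $M=100$. In both models $w=e_1$ and $q(u)-q(-u)=1-e^{-au}\ge au/2$ for $0<u\le1$. Hence $\rho\ge\rho_0$.

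An observation is equivalent to $x$ together with
\[
\delta=1\{Z\le0\},\qquad \widetilde Y=Y+ax_1/2=\xi-\sigma_{1-j}X-\sigma_j|Z| .
\]
Fix $x$ with $x_1\neq0$ and put $v=a|x_1|$. If $X'$ is an independent copy of $X$, the law of $\xi-\sigma_{1-j}X-\sigma_jX'$ does not depend on $j$. On the event that $Z$ and $x_1$ have opposite signs, $|Z|$ has subdensity $\frac12e^{-v}e^{-s}$ on $s>0$. So for the corresponding value of $\delta$, the subdensity of $\widetilde Y$ is the same in both models.

On the complementary event, $|Z|$ has subdensity
\[
\tfrac12e^{-|s-v|}=\tfrac12e^{v}e^{-s}-\sinh(v-s)1\{s<v\}.
\]
The first term again contributes equally to the two models. Let $p_j$ be the subdensity of $\widetilde Y$ on this event. Then
\[
|p_0(y)-p_1(y)|\le\int_0^v\sinh(v-s)\,E\big|f(y+\sigma_1X+\sigma_0s)-f(y+\sigma_0X+\sigma_1s)\big|\,ds .
\]
The two shifts lie in $[0,X+v]$ and differ by at most $\vartheta(X+v)$. Also $|\dot f(y+A)|\le\frac12e^{A/2}f(y)$ for almost every $A\ge0$. Therefore
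\[
|p_0(y)-p_1(y)|\le\tfrac12\vartheta(\cosh v-1)f(y)\,E\big[(X+v)e^{(X+v)/2}\big]\le\vartheta v^2e^{2v}f(y).
\]
Since $f(y+A)\ge e^{-A/2}f(y)$ for $A\ge0$,
\[
p_0(y)\ge f(y)\,E(e^{-X/2})\int_v^\infty\tfrac12e^{-(s-v)}e^{-s/2}\,ds=\tfrac29e^{-v/2}f(y).
\]
The chi-square divergence between the laws of one observation is thus at most
\[
\tfrac92\vartheta^2E(v^4e^{9v/2})\le c_0\vartheta^2a^4,\qquad\text{where }c_0=\tfrac92E(x_1^4e^{9|x_1|/2})\ge1 .
\]

Take $\vartheta=1/(2a^2\sqrt{c_0n})$, which is at most $1/2$ because $a^2\sqrt n\ge1$. The Kullback--Leibler divergence for $n$ observations is then at most $1/4$. By Pinsker's inequality the total variation distance is below $1/2$, so every test errs with probability at least $1/4$ under one of the models. The two values of $\beta^*$ are at distance
\[
a\vartheta=\frac1{2a\sqrt{c_0n}}\ge\frac1{4\sqrt{c_0}}\min\Big\{n^{-1/4},\frac1{\rho_0\sqrt n}\Big\}.
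\]
This proves the lower bound for the second term of $\mathcal R(\rho_0)$. Taking $\rho_0=0$ proves (ii).

\medskip\noindent\emph{Step 2: the sparse term.}
If $p<4096$, then $r$ is at most an absolute multiple of $n^{-1/2}$, and Step 1 already proves (i). Suppose $p\ge4096$. We use the usual packing argument.

Let $k=K-1$, and choose $k$ disjoint blocks of $B\ge\sqrt p$ coordinates each from $\{2,\dots,p\}$. Consider the vectors that equal $\frac15\sqrt{\log p/n}$ at one coordinate of each block and vanish elsewhere. At most $2^kB^{k/2}$ of them differ from a given one in at most $k/2$ blocks. A greedy selection therefore gives
\[
N\ge(\sqrt B/2)^k\ge p^{k/6}\ge4
\]
vectors whose pairwise squared distances lie between $k\log p/(25n)$ and twice that value.

Let $\beta^*$ range over these vectors. Take $\gamma^*=\beta^*-e_1$, $\epsilon\sim N(0,1)$ and $\eta=\epsilon+\zeta$, with $\zeta$ as in Step 1 and independent of $\epsilon$. Conditions (C1)--(C4) hold, and $\rho\ge1/2$. Since $\ln C=\ln T-x_1+\zeta$, an observation is a fixed function of $(x,\ln T,\zeta)$. The pairwise Kullback--Leibler divergences for $n$ observations are thus at most $k\log p/25\le\frac14\log N$. By Fano's inequality, every rule for identifying $\beta^*$ errs with probability at least $1/4$ for one of the $N$ vectors. Their separation is at least an absolute multiple of $r$.

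Since $\mathcal R(\rho_0)$ is at most twice the larger of its two terms, (i) follows. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, H. and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. \emph{J. Econometrics} 58, 3--29.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27, 265--274.

Buckley, J. and James, I. (1979). Linear regression with censored data. \emph{Biometrika} 66, 429--436.

Cai, T., Huang, J. and Tian, L. (2009). Regularized estimation for the accelerated failure time model. \emph{Biometrics} 65, 394--404.

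Cherapanamjeri, Y., Daskalakis, C., Ilyas, A. and Zampetakis, M. (2022). What makes a good fisherman? Linear regression under self-selection bias. arXiv:2205.03246.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.} 119, 1044--1054.

D'Haultf{\oe}uille, X. and Maurel, A. (2013). Inference on an extended Roy model, with an application to schooling decisions in France. \emph{J. Econometrics} 174, 95--106.

Feng, X., Huang, J., Jiao, Y. and Zhang, S. (2020). $\ell_0$-regularized high-dimensional accelerated failure time model. arXiv:2002.03318.

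Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. \emph{Math. Program.} 13, 329--347.

Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.

Honor\'e, B. E. and Lleras-Muney, A. (2006). Bounds in competing risks models and the war on cancer. \emph{Econometrica} 74, 1675--1698.

Huang, J., Jiao, Y., Liu, Y. and Lu, X. (2018). A constructive approach to $L_0$ penalized regression. \emph{J. Mach. Learn. Res.} 19(10), 1--37.

Huang, J., Ma, S. and Xie, H. (2006). Regularized estimation in the accelerated failure time model with high-dimensional covariates. \emph{Biometrics} 62, 813--820.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Advances in Neural Information Processing Systems} 27.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

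Johnson, B. A., Lin, D. Y. and Zeng, D. (2008). Penalized estimating functions and variable selection in semiparametric regression models. \emph{J. Amer. Statist. Assoc.} 103, 672--680.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{Conference on Learning Theory}.

Lee, S. (2006). Identification of a competing risks model with unknown transformations of latent failure times. \emph{Biometrika} 93, 996--1002.

Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. \emph{Econometric Theory} 29, 905--919.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. \emph{Econometrica} 70, 765--779.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

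Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.

Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{J. Multivariate Anal.} 45, 89--103.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.

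Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Ying, Z. (1993). A large sample study of rank estimation for censored regression data. \emph{Ann. Statist.} 21, 76--99.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.

\endgroup
\end{document}
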